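# The complexity of approximating multilinear PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear PageRank for an order-$m$, $n$-dimensional tensor is easy to approximate when the damping parameter $\alpha$ is at most $1/(m-1)$. Gleich, Lim, and Yu asked for an algorithm with a convergence guarantee beyond this threshold. We give one: for every $\alpha$, a linear program yields a stochastic vector with 1-norm residual $\varepsilon$ in time $n^{O(m^2\varepsilon^{-2}\log n)}$. We then prove two conditional lower bounds. They hold for every fixed $m\ge3$ and rational $1/(m-1)<\alpha<1$, even with uniform teleportation. Under the exponential time hypothesis for PPAD, there is a constant residual, depending only on $m$ and $\alpha$, that cannot be attained in time $n^{O((\log n)^{1/30})}$. Under this hypothesis, a polynomial-time approximation scheme therefore exists exactly when $\alpha\le1/(m-1)$. Assuming also the quasilinear PCP statement for PPAD, the factor $\log n$ in the exponent of our algorithm cannot be replaced by $(\log n)^{1-\gamma}$ for any $\gamma>0$, already for residuals that are inverse polynomial in $\log\log n$.

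## 1. Introduction

Gleich, Lim, and Yu [12] introduced multilinear PageRank by combining the PageRank modification of a higher-order Markov chain with the rank-one approximation of Li and Ng [15]. A multilinear PageRank vector is a stochastic solution of
$$x=\alpha R(x\otimes\cdots\otimes x)+(1-\alpha)v,$$
where $R$ is the flattening of an order-$m$ stochastic tensor. A solution always exists. For $\alpha<1/(m-1)$ it is unique, and the fixed-point iteration finds it. Above this threshold, each of the five methods studied in [12] fails on some small example. That paper closes by asking for a method with guaranteed convergence there, and suggests sum-of-squares programming.

Later work has enlarged the class of tensors for which the iteration contracts [11] and has produced more reliable solvers [9, 10, 17]. The continuation method of Bucci and Poloni [9] follows a solution curve that, under a regularity assumption, reaches every $\alpha$. None of these methods comes with a running-time bound for general tensors above the threshold. Existing hardness results concern other problems. Hillar and Lim [13] treat eigenvectors of general tensors for a prescribed eigenvalue, and Yardim, Goldman, and He [25] treat a different class of nonlinear Markov chains at entrywise accuracy.

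We study the cost of making the 1-norm residual small, which is the stopping criterion in [12]. Our first result is an algorithm for every $\alpha$ (Theorem 3.1). It solves a linear program for a joint distribution of $k+m-2$ states and returns a conditional distribution. The residual is $O(m\sqrt{(\log n)/k})$, so the method is a quasi-polynomial-time approximation scheme.

Our main result is that quasi-polynomial time is necessary as soon as $\alpha$ exceeds the threshold, assuming the exponential time hypothesis for PPAD (Theorem 5.1). The residual in that theorem is a constant independent of $n$. A second lower bound, under a stronger hypothesis, nearly matches the exponent of the algorithm when the residual tends to zero very slowly (Theorem 6.1). For fixed $m$ and $\alpha$, the results are as follows.

| Damping | Residual | Upper bound | Excluded running time |
|---|---|---|---|
| $\alpha\le\frac1{m-1}$ | any constant | polynomial | |
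| $\alpha>\frac1{m-1}$ | a small constant | $n^{O(\log n)}$ | $n^{O((\log n)^{1/30})}$, under Hypothesis A |
| $\alpha>\frac1{m-1}$ | $(\log\log n)^{-C(\gamma)}$ | $n^{(\log n)^{1+o(1)}}$ | $n^{O((\log n)^{1-\gamma})}$, under Hypothesis B |

The closest earlier results are the quasi-polynomial lower bounds for approximate Nash equilibria of Babichenko, Papadimitriou, and Rubinstein [3] and of Rubinstein [21]. They do not transfer directly. In a game, one profitable deviation violates the equilibrium condition, however rarely it is played. A 1-norm residual ignores all events of small probability. It also allows every step of a simulated computation to be corrupted with constant probability. Section 4 develops the tools that we use to compute in the presence of this corruption.

## 2. Background

### 2.1. Notation

We write $e$ for the all-ones vector, $[n]=\{1,\dots,n\}$, and $z_+=\max(z,0)$. Stochastic vectors are identified with distributions, and $\operatorname{tv}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The symbol $\log$ has base 2. Input data are rational, tensors are given explicitly, and algorithms are deterministic. In running times we omit a factor polynomial in the bit length of the input.

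### 2.2. Multilinear PageRank

Let $m\ge3$ and $d=m-1$. Let $R$ be an $n\times n^d$ column stochastic matrix and $v$ a stochastic vector. The residual of a stochastic vector $x$ is
$$\operatorname{res}(x)=\|\alpha Rx^{\otimes d}+(1-\alpha)v-x\|_1 .$$
The map $x\mapsto\alpha Rx^{\otimes d}+(1-\alpha)v$ is $\alpha d$-Lipschitz on stochastic vectors [12]. If $\alpha\le1/d$, then $O(\varepsilon^{-1}\log(2/\varepsilon))$ fixed-point steps with damping $(1-\varepsilon/4)\alpha$ give residual $\varepsilon$ for the original problem. This is the first row of the table.

### 2.3. Complexity assumptions

An instance of End-of-Line consists of Boolean circuits $S$ and $P$, of total size $N$, with $P(0)=0\ne S(0)$. A solution is a string $X$ with $P(S(X))\ne X$, or with $S(P(X))\ne X\ne0$.

**Hypothesis A.** For no $\delta>0$ can End-of-Line be solved in time $2^{O(N^{1-\delta})}$.

This follows from the exponential time hypothesis for PPAD [3, 21].

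Next, consider polymatrix games with $N$ players, two actions per player, degree at most three, and payoffs in $[0,1]$. An $(\varepsilon_0,\delta_0)$-weak equilibrium is a mixed profile in which at most $\delta_0N$ players can gain more than $\varepsilon_0$ by deviating.

**Hypothesis B.** There are $\varepsilon_0,\delta_0>0$ such that for no $\delta>0$ can an $(\varepsilon_0,\delta_0)$-weak equilibrium be found in time $2^{O(N^{1-\delta})}$.

By [3, Theorem 2], this follows from the exponential time hypothesis for PPAD together with the quasilinear PCP-for-PPAD conjecture. A proof of that conjecture is announced in [18]. We use Hypothesis B only in Section 6.

## 3. An algorithm for every damping parameter

Put $\bar R=\alpha R+(1-\alpha)ve^T$. The unknown in the *level-$k$ program* is a distribution $\mu$ on $[n]^{k+d-1}$. For a shorter tuple $s$, let $\mu(s)$ denote the marginal probability of $s$ on the first coordinates. We require that $\mu$ be invariant under permutations of the coordinates and that
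$$\mu(s,i)=\sum_{\tau\in[n]^d}\bar R(i,\tau)\,\mu(s,\tau)\qquad(i\in[n],\ s\in[n]^j,\ 0\le j<k).\tag{3.1}$$
For each such $s$ with $\mu(s)>0$, let $x_s=\mu(s,\cdot)/\mu(s)$. The algorithm returns the $x_s$ of smallest residual.

**Theorem 3.1.** *For every $0\le\alpha\le1$ and $k\ge1$, the level-$k$ program is feasible. Every feasible point gives a vector with*
$$\operatorname{res}(x_s)\le\alpha\sqrt{\frac{(m-1)(m-2)\ln n}{k}}.$$
*Hence residual $\varepsilon\le1$ is attainable in time $n^{O(m^2\varepsilon^{-2}\log n)}$.*

The program is of Sherali–Adams type [22]. The proof applies the conditioning argument of [4, 8, 20]; see [7, 19] for related hierarchies with constraints.

*Proof.* If $x$ is an exact solution, then $x^{\otimes(k+d-1)}$ is feasible.

Now let $\mu$ be feasible, let $(X_1,X_2,\dots)$ have law $\mu$, and let $h_j\in[0,\ln n]$ be the conditional entropy of $X_{j+1}$ given $X_1,\dots,X_j$. Let $\zeta_s$ be the conditional law of the $d$ coordinates that follow $s$. By (3.1), $x_s=\bar R\zeta_s$, and so
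$$\operatorname{res}(x_s)\le\alpha\|\zeta_s-x_s^{\otimes d}\|_1.$$
By symmetry, each marginal of $\zeta_s$ equals $x_s$. For $s=(X_1,\dots,X_j)$, the chain rule therefore gives
$$\mathbb E\,\mathrm{KL}(\zeta_s\,\|\,x_s^{\otimes d})=\sum_{l=0}^{d-1}(h_j-h_{j+l}).$$
The sum of these quantities over $0\le j<k$ telescopes and is at most $\binom d2\ln n$. Thus some $s$ has divergence at most $\binom d2(\ln n)/k$. Pinsker's inequality gives the residual bound. The program has size $n^{O(k+m)}$, which gives the time bound. ∎

## 4. Computing with a stochastic tensor

We describe the hard tensors by networks. Each node $t$ of a *network* has a finite alphabet $\Sigma_t$ with at least two symbols, two parents $t'$ and $t''$, and a randomized rule $K_t:\Sigma_{t'}\times\Sigma_{t''}\to\Sigma_t$. Cycles and equal parents are allowed. An *assignment* gives each node a distribution $x_t$. The *error* at $t$ is
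$$\operatorname{tv}\big(x_t,\ K_t(x_{t'}\otimes x_{t''})\big).$$
The *width* is $W=\sum_t\log|\Sigma_t|$. All rules constructed below have rational probabilities and can be tabulated by enumeration in time $2^{O(W)}$.

### 4.1. From networks to multilinear PageRank

The following lemma is the only place in the lower bounds where $\alpha$ and $m$ appear.

**Lemma 4.1.** *Fix $m\ge3$ and a rational $\alpha\in(1/d,1)$. There is $c>0$ with the following property. From a tabulated network of width $W$ and an integer $k\ge2$, one can construct a multilinear PageRank problem with $n=k2^W$ and $v=e/n$. Every $x$ with $\operatorname{res}(x)\le c/k$ yields an assignment with all errors at most $1/(ck)$. Both steps take polynomial time in $n$ and the input length.*

*Proof.* Let $\Omega=\prod_t\Sigma_t$. Define a randomized map $F:\Omega^2\to\Omega$ by applying each $K_t$ to coordinate $t'$ of the first argument and coordinate $t''$ of the second. For a distribution $y$ on $\Omega$, the marginals of $y$ form an assignment with errors at most $\|F(y\otimes y)-y\|_1$.

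Call the states of $\Omega$ *active*, and add $(k-1)|\Omega|$ blank states. The tensor acts on $d$ states as follows. If none is active, it returns a blank state. If exactly one is active, it returns that state. Otherwise it applies $F$ to the first two active states.

Suppose that $\operatorname{res}(x)\le\varepsilon=(1-\alpha)/(2k)$, and let $s$ be the active mass of $x$. Summing the residual over $\Omega$ gives
$$s-\alpha\big(1-(1-s)^d\big)\ge(1-\alpha)/k-\varepsilon>0.$$
The function $\alpha(1-(1-s)^d)-s$ is concave, vanishes at $0$, and has slope $\alpha d-1>0$ there. Hence $s>s_*$, where $s_*=s_*(\alpha,m)$ is its positive root.

Write the active part of $x$ as $sy$, and let $u$ be uniform on $\Omega$. Let $p_1$ and $p_2\ge s^2$ be the probabilities that exactly one, and at least two, of $d$ samples are active. The active part of the residual vector is
$$r=\alpha p_1y+\alpha p_2F(y\otimes y)+(1-\alpha)u/k-sy.$$
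Consequently
$$r-(e^Tr)y=\alpha p_2\big(F(y\otimes y)-y\big)+(1-\alpha)(u-y)/k.$$
Since $\|r\|_1\le\varepsilon$, we obtain $\|F(y\otimes y)-y\|_1\le3/(\alpha s_*^2k)$. ∎

### 4.2. Ladders

A rule may use any constant number of independent samples from specified nodes. We gather them with a tree of nodes that concatenate their inputs, which changes widths and errors by constant factors.

For many samples we need better error bounds. A *ladder* of length $M=2^L$ over $t$ is a chain of $L$ nodes starting above $t$. Each node concatenates two independent samples of the preceding one. The top node carries $M$-tuples, and the total width is $O(M\log|\Sigma_t|)$.

**Lemma 4.2.** *Suppose that the errors on a ladder are at most $\varepsilon$. The top distribution is within $(M-1)\varepsilon$ of $x_t^{\otimes M}$ in total variation. It can also be coupled with $x_t^{\otimes M}$ so that each position differs with probability at most $\varepsilon\log M$.*

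*Proof.* Given a coupling at one node, take two independent copies of it and couple their concatenation with the next node. The probability that the tuples differ changes from $p$ to at most $2p+\varepsilon$. The probability for a given position changes from $p$ to at most $p+\varepsilon$. ∎

When $\varepsilon$ is constant and $M$ is large, almost every position can be corrupted. Many probabilities can nevertheless be estimated at once, by a version of recursive majority [24].

**Lemma 4.3.** *Let $0<\eta<1/10$ and $a\ge1$, and fix a family of at most $2^a$ subsets of $\Sigma_t$. There are a ladder of length $O(\eta^{-2}(a+\log(1/\eta))^3)$ and an estimator on its top alphabet with the following property. If the errors on the ladder are at most $\eta^3/1568$, then with probability at least $1-\eta$ it estimates $x_t(E)$ within $\eta$ simultaneously for all $E$ in the family.*

*Proof.* Let $M_0$ be a power of two in $[14\eta^{-2},28\eta^{-2})$. View a tuple of length $8^jM_0$ as an 8-ary tree of height $j$ whose leaves are blocks of length $M_0$. At a leaf, estimate $x_t(E)$ by the empirical frequency. At an internal vertex, take the fourth smallest estimate of the children.

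We couple the tuple recursively with an *ideal* tuple of independent samples from $x_t$. Write $\varepsilon=\eta^3/1568$. Call a leaf *intact* if it equals its ideal counterpart. This fails with probability at most $M_0\varepsilon\le p:=\eta/56$.

At the next height, take eight independent copies of the coupling. Couple the concatenation of their actual tuples with the distribution three nodes higher, which fails with probability at most $7\varepsilon$. Call the new vertex intact if this coupling succeeds and at least seven children are intact. Since $7\varepsilon+28p^2\le p$, the root is intact with probability at least $1-p$ at every height.

Now fix $E$ and consider the ideal tuple alone. Call a leaf *accurate* if its frequency is within $\eta$ of $x_t(E)$, and call an internal vertex accurate if at least seven children are. The failure probabilities satisfy $f_0\le1/56$, by Chebyshev's inequality, and $f_{j+1}\le28f_j^2$. Thus $28f_j\le2^{-2^j}$.

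A vertex that is intact and accurate has six children that are both. By induction, its estimate is within $\eta$. Take the least $j$ with $2^j\ge a+\log(1/\eta)$ and apply a union bound over $E$. ∎

We call this construction a *median ladder* of accuracy $\eta$. The error that it tolerates does not depend on $a$.

## 5. A lower bound at constant residual

This section proves the main result.

**Theorem 5.1.** *Fix $m\ge3$ and a rational $\alpha\in(1/(m-1),1)$. There is $\varepsilon>0$ such that an End-of-Line instance of size $N$ reduces, in time $2^{O(N^{28/29})}$, to finding a stochastic vector of residual at most $\varepsilon$ in a multilinear PageRank problem with $v=e/n$ and $\log n=O(N^{28/29})$. Under Hypothesis A, no algorithm attains this residual in time $n^{O((\log n)^{1/30})}$.*

We first turn the instance into a graph whose edges are local updates. We then define a continuous map whose approximate fixed points lie near the ends of paths. Next we encode each vertex by a distribution on short strings. Finally, a network evaluates the map on these encodings.

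### 5.1. A graph with local updates

The following is a form of Rubinstein's LocalEndOfALine [21]. We prove the version that we need.

**Lemma 5.2.** *From an End-of-Line instance one can construct, in polynomial time:*

- *a list $\mathcal C$ of $O(N)$ three-literal clauses on $\ell=O(N)$ bits, each bit occurring in $O(1)$ clauses;*
- *sets $\Phi_g\subseteq\mathcal C$ for $g\in\mathbb Z_T$, where $6\le T=O(N)$ and $3\mid T$, with $|\Phi_g\triangle\Phi_{g+1}|=O(1)$;*
- *involutions $\tau_g$ of $\mathbb F_2^\ell$, each reading and changing only three fixed positions.*

*Form the graph whose vertices are the pairs $(g,w)$ with $w$ satisfying $\Phi_g$. It has an edge from $(g,w)$ to $(g+1,\tau_gw)$ whenever both are vertices. There is a known vertex $o_0$ without a predecessor. Every vertex without a successor, and every other vertex without a predecessor, yields a solution.*

*Proof.* We may assume that fan-in and fan-out are at most two and that the outputs are distinct gates. The string $w$ consists of registers $X,Y$ and one bit for each gate. Initially, every bit outside $X$ is constrained to be zero.

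A *write* replaces a constraint $b=0$ by $b=f$, where $f$ depends on at most two other bits, and adds $f$ to $b$. An *erase* is the inverse. Provided that $b$ occurs in no other current constraint, these steps are bijections between the satisfying assignments. Perform the following steps, one bit or constraint at a time.

1. Write the gates of $S$ on input $X$, and write its output into $Y$.
2. Write the gates of $P$ on input $Y$.
3. Add the constraints that $X$ equals the output of $P$.
4. Remove the constraints that $Y$ equals the output of $S$.
5. Erase the gates of $S$, then $X$, then the gates of $P$, taking gates in reverse order.
6. For each $i$, write $Y_i$ into $X_i$ and erase $Y_i$.

In steps 3 and 4, $\tau_g$ is the identity. The proviso holds at each write and erase, and the final constraints equal the initial ones. Add idle steps to obtain $3\mid T$.

A successor can be missing only in step 3, and then $P(S(X))\ne X$. A predecessor can be missing only in step 4, and then $S(P(Y))\ne Y$. This gives a solution unless $Y=0$. If $Y=0$, the string $w$ is determined, and exactly one such vertex lacks a predecessor. It occurs just after removing the constraint for the last nonzero bit of $S(0)$, and we call it $o_0$. ∎

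The graph is a disjoint union of paths and cycles, with no cycle shorter than six. Let $V$ be its vertex set. Call a vertex *terminal* if it lacks a successor, or differs from $o_0$ and lacks a predecessor. Let $o_0,\dots,o_4$ begin the path from $o_0$. We may assume that none of them is terminal.

### 5.2. A continuous map

Let $\mathcal X\subset[0,1]^V$ consist of the vectors whose support is empty, a vertex, or the two ends of an edge. For $p\in[0,1]^V$, let $\lambda(p)$ be the maximum of $\min(p_u,p_{u'})$ over distinct nonadjacent vertices $u,u'$, and define
$$\pi(p)_u=(p_u-\lambda(p))_+.$$
Because the graph has no triangles, $\pi$ maps into $\mathcal X$. It fixes $\mathcal X$ pointwise and is 2-Lipschitz in the $\infty$-norm.

The next construction adapts the path-following maps of Hirsch, Papadimitriou, and Vavasis [14] to a cone over the graph, as in Lin and Sternfeld [16].

**Lemma 5.3.** *There is a map $H:\mathcal X\to\mathcal X$ with the following properties.*

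1. *It has a modulus of continuity in the $\infty$-norm that is independent of the instance.*
2. *For an absolute $\kappa>0$, we have $\|H(p)-p\|_\infty\ge\kappa$ unless the support of $p$ contains a terminal vertex.*
3. *The support of $H(p)$ lies among the support of $p$, its neighbors, and $o_0,\dots,o_4$. To evaluate $H(p)$, it suffices to know the entries of $p$, which predecessors and successors of its support exist, and which of all these vertices coincide.*

*Proof.* Regard edges as unit intervals. For a point $\theta$ at distance $s$ from $u$ on the edge $uu'$, let $\Gamma(\theta)\in\mathcal X$ have entries $\min(1,2-2s)$ at $u$ and $\min(1,2s)$ at $u'$. At a vertex, $\Gamma$ is its indicator vector. Every nonzero $p\in\mathcal X$ is uniquely $r\Gamma(\theta)$ with $0<r\le1$.

Identify the path $o_0,\dots,o_4$ with $[0,4]$. Let $\chi(\theta)$ be $1$ on $[0,2]$, $3-\theta$ on $[2,3]$, and $0$ elsewhere. Define three functions by linear interpolation:

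| $r$ | $0$ | $1/5$ | $2/5$ | $3/5$ | $1$ |
|---|---|---|---|---|---|
| $\beta(r)$ | $1$ | $0$ | $0$ | $1$ | $1$ |
| $\psi(r)$ | $0$ | $0$ | $1$ | $1$ | $1$ |
| $\sigma(r)$ | $-1$ | $-1$ | $-1$ | $-1$ | $1$ |

Write $\theta+\sigma$ for motion along the oriented graph, stopping at the end of a path. Set
$$H(r\Gamma(\theta))=\max\{\beta(r),\chi(\theta)\}\,\Gamma(\theta'),$$
where
$$\theta'=\begin{cases}\psi(r)(\theta+\sigma(r)),&\theta\in[0,3],\\ 0,&\theta\notin[0,3],\ r<2/5,\\ \theta+\sigma(r),&\theta\notin[0,3],\ r\ge2/5.\end{cases}$$
The cases agree at their boundaries wherever the scalar factor is nonzero. Also $H(0)=\Gamma(0)$, independently of $\theta$. Thus $H$ is continuous, and property 3 follows from the formula.

Suppose that $H(p)=p$ and that the support of $p$ contains no terminal vertex. Then $r>0$. If $r\ge3/5$, the scalar factor is $1$, so $r=1$ and $\theta'=\theta+1\ne\theta$. If $r<3/5$, then $\chi(\theta)<1$, so $\theta\notin[0,2]$. In that case $\theta'$ is $0$, $\theta-1$, or $\psi(r)(\theta-1)$, and none of these equals $\theta$. Hence there is no such fixed point.

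Any two vectors of $\mathcal X$ involve a bounded number of vertices. By property 3, only finitely many local configurations occur. Compactness now gives properties 1 and 2 uniformly. ∎

### 5.3. Encoding a vertex by a distribution

Put $A=\lfloor N^{1/29}\rfloor$ and $B=A^7$. A *cube* of side $A$ is an array $Z$ over $\mathbb F_2$ indexed by $[A]^3\times I$, for some set $I$. We regard it as a vector-valued trilinear map. Its three *slices* at addresses $a_1,a_2,a_3\in\mathbb F_2^A$ are
$$Z(a_1,\cdot,\cdot),\qquad Z(\cdot,a_2,\cdot),\qquad Z(\cdot,\cdot,a_3).$$
Each slice is shorter than $Z$ by a factor of $A$.

Pad $w$ with bits constrained to be zero, and view it as a cube of side $A$. Fixing every index except the first gives a *column* in $\mathbb F_2^A$. The first slice lists the inner products of $a_1$ with all columns.

To check the clauses we also store products of columns, as in the Hadamard proof system of [2]. For $k=1,2,3$, the $k$th literal of a clause $c$ refers to entry $i_k$ of some column. Let $\xi_k$ be this column, with entry $i_k$ flipped if the literal is positive. Then $c$ is violated exactly when $\xi_1(i_1)\xi_2(i_2)\xi_3(i_3)=1$. Call $(i_1,i_2,i_3)$ the *type* of $c$. For $c\in\mathcal C$ and $i,j\in[A]^3$, define
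$$G(g,w)[c,i,j]=\begin{cases}\xi_1(j_1)\xi_2(j_2)\xi_3(j_3),&c\in\Phi_g\text{ and }c\text{ has type }i,\\0,&\text{otherwise.}\end{cases}\tag{5.1}$$
Thus $w$ satisfies $\Phi_g$ if and only if all entries with $i=j$ vanish. Pad $\mathcal C$ with unused clauses so that $B^3$ divides its size. Splitting the index $c$ makes $G$ a cube of side $B$.

A *record* consists of a counter in $\mathbb Z_T$ and, for each of these two cube formats, three addresses and three purported slices. Its length is
$$O(N/A+NA^6/B+B+\log N)=O(N^{28/29}).$$
It is *true* for $u=(g,w)$ if its counter is $g$ and its slices are those of $w$ and $G(g,w)$ at its addresses.

Let $\mu$ be a distribution on records, and let $a$ be the concatenation of all six addresses. Define
$$\operatorname{bias}(\mu)=\max_{\varphi\ne0}\big|\mathbb E_\mu(-1)^{\langle\varphi,a\rangle}\big|,\qquad \operatorname{dist}(\mu,u)=\max\{\operatorname{bias}(\mu),\ \mu(\text{not true for }u)\}.$$
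The function $\operatorname{dist}(\cdot,u)$ is convex and 2-Lipschitz in total variation. A nonzero linear map of one address is nonzero with probability at least $(1-\operatorname{bias}(\mu))/2$. Applying this repeatedly, a nonzero multilinear map of addresses from $k$ independent records is nonzero with probability at least $((1-\operatorname{bias}(\mu))/2)^k$.

For $i\ne j$, slice $i$ of one record and slice $j$ of another both specify the result of inserting the corresponding two addresses into the cube. Two records *conflict* if any such pair of results differs, or if their counters differ.

Our *test* draws four independent records and rejects in any of three cases.

1. Two of the records conflict.
2. The first $G$-slice of the fourth record has a nonzero entry with $i=j$.
3. Contracting the indices $j_1,j_2,j_3$ of that slice with the first $w$-addresses $a^1,a^2,a^3$ of the other three records gives a result different from the one predicted by (5.1).

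The prediction in case 3 is available to the test. It depends only on the counter, the addresses, and the numbers $\langle a^k,\xi_k\rangle$ for each clause, which can be read from the first $w$-slices. Let $\operatorname{defect}(\mu)$ be the maximum of $\operatorname{bias}(\mu)$ and the rejection probability. Put $h=10^{-3}$.

**Lemma 5.4.**

1. *For every vertex $u$, $\operatorname{defect}(\mu)\le4\operatorname{dist}(\mu,u)$.*
2. *If $\operatorname{defect}(\mu)\le h$, one can compute from $\mu$, in polynomial time, a vertex $u$ with $\operatorname{dist}(\mu,u)\le0.01$.*
3. *Suppose that $\operatorname{dist}(\mu,u)$ and $\operatorname{dist}(\mu',u')$ are at most $0.01$. Independent records from $\mu$ and $\mu'$ conflict with probability at most $0.02$ if $u=u'$, and at least $0.2$ otherwise. In particular, the vertex in part 2 is unique.*

*Proof.* Four true records pass the test, which proves part 1. In part 3, only the case $u=(g,w)$, $u'=(g,w')$ with $w\ne w'$ needs comment. There $(w-w')(a_1,a_2',\cdot)$ is nonzero with probability at least $0.495^2$, and subtracting $0.02$ for untrue records proves the claim.

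For part 2 we follow the analysis of plane tests for tensor codes [6, 23]. Call a record *light* if it conflicts with a sample from $\mu$ with probability less than $1/10$. Light records have total mass at least $1-10h$.

No two light records conflict, and none conflicts with itself. If their counters differed, every record would conflict with one of them. If two of their slices disagreed, the difference would be a nonzero linear map of the remaining argument. A third record whose corresponding address is outside the kernel would conflict with one of the two. This has probability at least $(1-h)/2>2/10$, a contradiction.

Each of the six addresses of light records spans its space, because a hyperplane has mass at most $(1+h)/2$. For each cube, choose light records whose first addresses form a basis, and define the cube by their first slices. The second and third slices of all light records agree with this cube. Since the second addresses span, all their first slices agree with it as well. We obtain $g,w,G'$ that agree with every light record.

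If $G'\ne G(g,w)$, the discrepancy in case 3 of the test is a nonzero multilinear map of four addresses. If $G'=G(g,w)$ but $w$ violates $\Phi_g$, the discrepancy in case 2 is a nonzero linear map. Either possibility gives rejection probability at least
$$((1-h)/2)^4-40h>h.$$
Hence $u=(g,w)$ is a vertex, $G'=G(g,w)$, and $\operatorname{dist}(\mu,u)\le10h$. ∎

An encoding can also be repaired, and moved along an edge, without reconstructing $w$.

**Lemma 5.5.** *Suppose that $\operatorname{dist}(\mu,u)\le0.01$.*

1. *For each $\eta>0$, a procedure independent of $\mu$ and $u$ uses $O_\eta(1)$ samples from $\mu$ and outputs a record whose law $\mu'$ satisfies $\operatorname{dist}(\mu',u)\le\eta$.*
2. *Each record has a summary of $O(B)$ bits, and there is a fixed family of $2^{O(B)}$ events on summaries, with the following property. Estimates of their probabilities within $0.1$ determine whether $u$ has a predecessor and a successor. For each neighbor, they determine an address-preserving map that takes records true for $u$ to records true for that neighbor. The family includes all events $\langle\varphi,a\rangle=0$.*

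*Proof.* A true record conflicts with a fresh sample with probability at most $0.01$. An untrue record has a wrong counter or a wrong slice, so it conflicts with probability at least $0.495-0.01$. Draw a candidate, compare it with $r$ fresh records, and accept it if fewer than $r/10$ conflict with it. Try at most $r$ candidates.

The output is within $e^{-\Omega(r)}$ in total variation of $\mu$ conditioned on being true. This conditional law has bias at most $0.03$. Now add the addresses and slices of $k$ independent outputs, keeping the counter. Sums of true records are true, and Fourier coefficients multiply. The resulting distance is at most $0.03^k+O(ke^{-\Omega(r)})$, which proves part 1.

For part 2, associate the following columns with the counter $g$:

- the columns containing a position used by $\tau_g$ or $\tau_{g-1}$;
- the columns used by any clause that has a literal in one of those columns;
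- the columns used by clauses in $\Phi_g\triangle\Phi_{g\pm1}$.

There are $O(A)$ of them. The summary contains the counter, all addresses, and the entries of the first $w$-slice for these columns.

Include in the family the events specifying the counter. For every $g$, every associated column, and every $\xi\in\mathbb F_2^A$, include the event that the counter is $g$ and the corresponding entry equals $\langle a_1,\xi\rangle$. For the correct $g$, this event has probability at least $0.99$ if $\xi$ is the true column and at most $0.515$ otherwise. Thus the estimates determine $g$ and all its associated columns.

These columns determine whether each candidate neighbor $(g\pm1,w')$ is a vertex. They also determine $w'-w$ and $G(g\pm1,w')-G(g,w)$. To convert a record, update its counter and add the slices of these differences at its addresses. ∎

### 5.4. Proof of Theorem 5.1

Let $\eta>0$ be a small absolute constant, to be chosen at the end.

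**The network.** A symbol of the main node has three *slots*, indexed by $k\in\mathbb Z_3$. Slot $k$ contains a flag bit and a record whose counter is congruent to $k$ modulo 3. For each slot, add a node that computes its summary. Above that node, add a median ladder of accuracy $\eta$ for the events of Lemma 5.5.

The rule of the main node will use $O_\eta(1)$ samples from the main node and one from the top of each ladder. The width is therefore
$$O_\eta(N^{28/29}+B\cdot B^3)=O_\eta(N^{28/29}).$$

Consider an assignment whose errors are at most a sufficiently small constant depending on $\eta$. Let $f_k$ be the mean of the flag in slot $k$, and let $\mu_k$ be the law of its record. Put
$$\omega_k=\min\{f_k,\ (1-\operatorname{defect}(\mu_k)/h)_+\}.$$
If $\omega_k>0$, Lemma 5.4 gives a vertex $u_k$. Define $p\in[0,1]^V$ by placing weight $\omega_k$ on each such $u_k$.

**The rule.** In a first stage, the rule estimates the biases from the ladders. It estimates the flag means and rejection probabilities by sampling. After subtracting a multiple of $\eta$ and truncating at zero, it has numbers $\hat\omega_k\ge0$ with
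$$\omega_k-O(\eta)\le\hat\omega_k\le\omega_k.$$
For slots with $\hat\omega_k>0$, Lemma 5.5 determines which neighbors of $u_k$ exist and allows the rule to sample records for $u_k$ and these neighbors. Records for $o_0,\dots,o_4$ can be generated directly, with uniform addresses. Lemma 5.4(3) then determines which of these vertices coincide. With enough samples, all these estimates and decisions are correct with probability $1-O(\eta)$. Call this event *success*. If the information obtained is inconsistent, the rule returns a fixed symbol.

Let $\hat p$ be defined like $p$, with weights $\hat\omega_k$. By Lemma 5.3(3), the rule can evaluate $p'=H(\pi(\hat p))$. The support of $p'$ has at most one vertex in each residue class of the counter. For each $u$ in this support, the rule fills the corresponding slot with a flag of mean $p'_u$ and a record whose law is within distance $\eta$ of $u$. It uses fresh samples and Lemma 5.5 for this. Any remaining slot receives flag zero and a fixed record.

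**Approximate fixed points.** Put $p^*=H(\pi(p))$. On success, Lemma 5.3(1) gives $\|p'-p^*\|_\infty\le\zeta$, where $\zeta\ge\eta$ depends only on $\eta$ and tends to zero with it. The distribution at the main node is within $\eta$ of the output law of its rule. We claim that
$$\|p-p^*\|_\infty=O(\zeta).\tag{5.2}$$

Fix $k$, and let $q$ be the largest entry of $p^*$ in residue class $k$. The construction of the flags gives $|f_k-q|=O(\zeta)$. If $q\le\zeta$, then $\omega_k\le f_k=O(\zeta)$, so both vectors are $O(\zeta)$ on this class.

Otherwise, let $u$ be the vertex with $p^*_u=q$. On success, $u$ is in the support of $p'$, and slot $k$ receives a record for $u$. By convexity, $\operatorname{dist}(\mu_k,u)=O(\eta)$. Hence $\operatorname{defect}(\mu_k)=O(\eta)$ and $|\omega_k-q|=O(\zeta)$. If $\omega_k>0$, uniqueness gives $u_k=u$. This proves (5.2).

Since $\pi(p^*)=p^*$, it follows that
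$$\|\pi(p)-H(\pi(p))\|_\infty=\|\pi(p)-\pi(p^*)\|_\infty=O(\zeta).$$
Choose $\eta$ so that this is less than $\kappa$. By Lemma 5.3(2), one of the vertices $u_k$ is terminal. We compute it by Lemma 5.4 and obtain an End-of-Line solution.

**The PageRank problem.** Apply Lemma 4.1 with its integer parameter a sufficiently large constant. This gives a constant $\varepsilon=\varepsilon(\alpha,m)$ and $\log n=O(N^{28/29})$. An algorithm with running time $n^{O((\log n)^{1/30})}$ would solve End-of-Line in time $2^{O(N^{868/870})}$, contradicting Hypothesis A. ∎

## 6. A nearly matching exponent

The next result shows how little the exponent in Theorem 3.1 can be improved.

**Theorem 6.1.** *Assume Hypothesis B. For every $\gamma\in(0,1)$ there is $C$ with the following property. For every fixed $m\ge3$ and rational $\alpha\in(1/(m-1),1)$, no algorithm attains residual $(\log\log n)^{-C}$ in time $n^{O((\log n)^{1-\gamma})}$, even when $v=e/n$. In particular, no approximation scheme runs in time $n^{(\log n)^{1-\gamma}\operatorname{poly}(1/\varepsilon)}$.*

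We use birthday repetition [1, 3], in which two long random lists meet at a common index. Here the lists are produced by ladders, and their corrupted entries may account for almost all meetings. We therefore remove the indices a few digits at a time. At each stage there is enough room to estimate which meetings should be discarded.

### 6.1. Indexed networks

An *indexed network* has an index group $\Lambda=\mathbb F_2^b$. Each node $t$ has a shift $s_t\in\Lambda$ and a rule $K_{t,\lambda}$ for each $\lambda\in\Lambda$. An assignment consists of distributions $x_{t,\lambda}$. The error at $t$ is the average over $\lambda$ of the *local errors*
$$\operatorname{tv}\big(x_{t,\lambda},\ K_{t,\lambda}(x_{t',\lambda}\otimes x_{t'',\lambda+s_t})\big).$$
The trivial group gives an ordinary network. Ladders have shift zero, so Section 4.2 applies to each index separately.

**Lemma 6.2.** *Fix $s\ge1$. A game as in Hypothesis B reduces to an indexed network with $|\Lambda|=\Theta(N)$, $s\mid b$, $O(\log N)$ nodes, and alphabets of constant size. For a constant $c>0$, every assignment with errors at most $c/\log N$ gives an $(\varepsilon_0,\delta_0)$-weak equilibrium.*

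*Proof.* Add isolated players and identify the players with $\Lambda$. A main node with alphabet $\{0,1\}$ holds their mixed strategies. Split the edges into five matchings, and regard each matching as a permutation of $\Lambda$.

Every permutation of $\mathbb F_2^b$ is a product of $2b-1$ permutations, each of which changes only one fixed coordinate [5]. One node implements such a factor by selecting either its unshifted or its shifted input. Permutations preserve averages, so errors add along the factors. If all errors are at most $\varepsilon$, we obtain nodes holding the neighbors' strategies with average error $O(b\varepsilon)$.

The main rule takes $r$ samples from each neighbor and plays a best response to the empirical strategies. The average gain available from deviating is then $O(r^{-1/2}+rb\varepsilon)$. Choose the constant $r$ large and then $c$ small, and apply Markov's inequality. ∎

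### 6.2. Removing part of the index

**Lemma 6.3.** *There is an absolute constant $C$ such that the following holds for all sufficiently small $\eta>0$. Suppose that an indexed network has group $\Lambda\times U$, with $|U|=Q\ge2$, and has $\tau$ nodes with alphabets of at most $w\ge1$ bits. One can construct a network with group $\Lambda$, with $O(\tau\log(Q/\eta))$ nodes, and with alphabets of at most*
$$(\sqrt Q\,w+Q^4)\eta^{-C}$$
*bits. Every assignment with errors at most $(\eta/\log Q)^C$ yields an assignment of the original network with errors at most $C\eta$.*

*Proof.* Let $M$ be the least power of two with $J:=M^2/Q\ge\eta^{-3}$. Elements of $U$ will be called *labels*.

**Construction.** For each old node $t$, introduce the following nodes.

1. A node $y_t$ has alphabet $U\times\Sigma_t$. Another node retains only its label, and a median ladder of accuracy $\eta^2$ estimates the probabilities of all subsets of $U$.
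2. A node $z_t$ takes a sample of $y_t$ and these estimates. It finds a distribution $\hat\nu$ matching the estimates within $\eta^2$, or uses the uniform distribution if there is none. It relabels the sample by a maximal coupling of $\hat\nu$ with the uniform distribution. A ladder of length $M$ is placed over $z_t$.
3. A *pair node* takes one $M$-tuple over $z_{t'}$ and one over $z_{t''}$. Its shift is the $\Lambda$-part of $s_t$, and it subtracts the $U$-part of $s_t$ from the labels of the second tuple. A *collision* is a pair of positions, one in each tuple, with equal labels.
4. Another node retains only these $2M$ labels. A median ladder of accuracy $\eta$ estimates, for every $D\subseteq U$, the probability of the event $E_D$ that more than $(1+\eta)J$ collisions have labels outside $D$.

The rule of $y_t$ uses the last estimates to choose a set $D$ with $|D|\le\eta Q$ that minimizes the estimated probability of $E_D$. From an independent sample of the pair node, it chooses a uniformly random collision with label $u\notin D$. It returns $u$ and the result of applying $K_{t,(\lambda,u)}$ to the two symbols. If there is no such collision, it returns a fixed value. The size bounds follow from Lemma 4.3.

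Given an assignment, define $x_{t,(\lambda,u)}$ as the conditional law of the symbol under $z_{t,\lambda}$ given label $u$, choosing it arbitrarily if that label has probability zero. Let $\bar z_{t,\lambda}$ have a uniform label and these conditional laws.

Fix an old node $t$. For each $\lambda$, the analysis below involves $O(\log(Q/\eta))$ local errors, belonging to the constructions for $t,t',t''$. If $C$ is large, Markov's inequality shows that for all but an $\eta$ fraction of $\lambda$ they are at most a small constant times $\eta^6/\log(Q/\eta)$. Fix such a $\lambda$ and omit it from the notation.

**Uniform labels.** Let $\nu$ be the label marginal of $y_t$. With probability $1-O(\eta^2)$, we have $\operatorname{tv}(\nu,\hat\nu)=O(\eta^2)$. Consequently
$$\operatorname{tv}(z_t,\bar z_t)=O(\eta^2),\qquad \operatorname{tv}(y_t,\bar z_t)\le\operatorname{tv}(\nu,\mathrm{unif})+O(\eta^2).\tag{6.1}$$
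The same holds for the two parents. By Lemma 4.2, the two independent input tuples of the pair node can be coupled with independent *ideal* tuples of samples from the parents' laws $\bar z$. Each position is altered with probability at most $\rho=O(\eta^2)$.

Let $I$ be the set of ideal collisions. Their indicators are pairwise independent, so $|I|$ has mean $J$ and variance at most $J$. Hence
$$\Pr\big(\big||I|-J\big|>\eta J/2\big)\le4\eta.\tag{6.2}$$

**A suitable set exists.** Let $Mf(u)$ be the expected number of altered positions with actual label $u$ in the first tuple. Define $f'(u)$ in the same way for the second. Each of these functions sums to at most $\rho$. The set $D_0=\{u:f'(u)>1/Q\}$ therefore has at most $\rho Q\le\eta Q$ elements.

By independence, the expected number of actual collisions outside $D_0$ that involve an altered position is at most
$$M^2\sum_{u\notin D_0}\left(\frac{f(u)+f'(u)}Q+f(u)f'(u)\right)\le3\rho J.$$
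Markov's inequality and (6.2) give $\Pr(E_{D_0})=O(\eta)$. Thus, except with probability $\eta$, the chosen set also satisfies $\Pr(E_D)=O(\eta)$. Fix such a $D$, which is independent of the sample of the pair node.

**The selected collision.** Let $I'$ be the set of actual collisions outside $D$. Let $I_0\subseteq I\cap I'$ consist of the ideal collisions outside $D$ whose positions are both unaltered. Ideal labels are uniform and the two tuples are independent, so
$$\mathbb E|I\setminus I_0|\le(2\rho+\eta)J.$$
Except with probability $O(\eta)$, we have $|I|\ge(1-\eta)J$ and $|I|,|I'|\le(1+\eta)J$. On this event, uniform choices from $I$ and $I'$ can be coupled to give the same member of $I_0$ with probability at least $|I_0|/((1+\eta)J)$. Overall, the choices agree and are unaltered with probability $1-O(\eta)$.

By translation invariance, a uniformly chosen ideal collision has a uniform label $u$. Given $u$, its symbols are independent, with laws $x_{t',(\lambda,u)}$ and $x_{t'',(\lambda,u)+s_t}$. Hence $y_t$ is within $O(\eta)$ of the law obtained by drawing $u$ uniformly and applying the old rule to these two distributions.

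In particular, $\operatorname{tv}(\nu,\mathrm{unif})=O(\eta)$. By (6.1), $\bar z_t$ is also within $O(\eta)$ of that law. Both have uniform labels, so their distance equals the average over $u$ of the old local error. Averaging over $\lambda$ completes the proof. ∎

### 6.3. Proof of Theorem 6.1

Choose an integer $s$ with $(1/2+5/s)(2-\gamma)<1$. Start with Lemma 6.2 and apply Lemma 6.3 exactly $s$ times, with $Q=2^{b/s}=\Theta(N^{1/s})$. At each application, choose $\eta$ so that $C\eta$ is the error allowed in the preceding network. Since $s$ is constant, every allowed error is $(\log N)^{-O_s(1)}$.

The result is an ordinary network of width at most
$$N^{1/2+4/s}(\log N)^{O_s(1)}.$$
After adding an idle node if necessary, its width is at least $\sqrt N$. Apply Lemma 4.1 with $k$ a sufficiently large power of $\log N$. For large $N$, this gives
$$\sqrt N\le\log n\le N^{1/2+5/s}.$$
Thus $\log\log n=\Theta(\log N)$. For a constant $C$ depending on $s$, every vector of residual at most $(\log\log n)^{-C}$ yields a weak equilibrium. Construction and decoding take time polynomial in $n$ and the length of the returned vector.

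An algorithm with running time $n^{O((\log n)^{1-\gamma})}$ would find the equilibrium in time $2^{O(N^{(1/2+5/s)(2-\gamma)})}$, contradicting Hypothesis B. For the last assertion, apply the first with $\gamma/2$ in place of $\gamma$. ∎

## 7. Discussion

Gleich, Lim, and Yu observed that their theory and all their algorithms change behavior at $\alpha=1/(m-1)$. Under Hypothesis A, this change belongs to the problem itself. At or below the threshold, every constant residual is attainable in polynomial time. Above it, a guarantee is still possible, but no method achieves it in polynomial time on all inputs. This includes Newton, continuation, and sum-of-squares methods.

These are worst-case statements, and the constant residual in Theorem 5.1 is very small. The linear program is too large to replace the solvers used in practice. It also guarantees only a small residual, which need not imply proximity to an exact solution. The lower bounds do apply to approximating an exact solution in the 1-norm, because the residual is at most $m$ times that distance.

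One gap remains. For a residual independent of $n$, we place the optimal exponent between $(\log n)^{1/30}$ and $O(\log n)$. We have not optimized the constant $1/30$, and the nearly matching bound of Theorem 6.1 needs a residual that tends slowly to zero. We do not know whether the exponent $(\log n)^{1-o(1)}$ is necessary at a fixed residual.
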